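\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{State-Dependent Autoregressive Models: an Elementary Proof of Consistency and Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof, from first principles, of the theorem of Gobbi and Mulinacci (2020) on the strong consistency and asymptotic normality of the quasi-maximum likelihood estimator in state-dependent autoregressive (SDAR) models. The proof needs no stationary solution, ergodic theorem, uniform law of large numbers or martingale limit theorem. Consistency comes from the triangle inequality, the expansion of the estimator from completing a square, and the limit law from one Gaussian integral. The contraction hypothesis of the original theorem turns out to be superfluous. The original statement omits the usual conditions of identification, interiority and nonsingularity. We state them, show that the theorem is false without them, and verify them for the two families of models proposed by its authors.
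\end{abstract}

Mathematics Subject Classification (2020): 62M10, 62F12, 60F05\\

JEL classification: C13, C22\\

{\bf Keywords}: Nonlinear autoregression, quasi-maximum likelihood, least squares, strong consistency, asymptotic normality.

\section{Introduction}
In this paper we revisit the estimation of the state-dependent autoregressive (SDAR) model
\begin{equation}\label{intro}
Y_t=\alpha+\psi(Y_{t-1};\gamma)Y_{t-1}+\xi_t,
\end{equation}
in which the \emph{persistence function} $\psi$ is known up to a vector $\gamma$ and the errors $\xi_t$ are independent centered Gaussian variables with standard deviation $\sigma$. The main result of Gobbi and Mulinacci (2020, Theorem 2.1), henceforth GM, asserts that the quasi-maximum likelihood (QML) estimator of $\theta=(\alpha,\gamma,\sigma)$ is strongly consistent and asymptotically normal. The model belongs to the functional-coefficient class of Chen and Tsay (1993), and Gobbi and Mulinacci (2022) extend it to several lags.

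GM take stationarity and ergodicity from Douc et al.\ (2014) and then check the hypotheses of two general theorems of White (1994). For this they apply the uniform law of large numbers of P\"otscher and Prucha (1989) to the score and the Hessian, and the martingale central limit theorem in Crowder (1976) to the score. In checking the uniform laws they identify the residual with $\xi_t$ at every parameter value, which is correct only at the true $(\alpha,\gamma)$.

A more direct line of work starts from the theory of nonlinear least squares of Jennrich (1969). Klimko and Nelson (1978), Tj{\o}stheim (1986) and Ngatchou-Wandji (2008) obtain consistent and asymptotically normal local optimizers for time series. Meitz and Saikkonen (2011) treat the global QML estimator in functional-coefficient models with GARCH errors. These are the closest earlier works, and Newey and McFadden (1994) survey the general method. Specialized to (\ref{intro}), this method is the shortest earlier route to the theorem that we know. It still requires an ergodic theorem valid from a nonstationary start, uniform convergence of the likelihood, uniform control of its Hessian, and a martingale central limit theorem.

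Our aim is to do without these tools, by exploiting two hypotheses of the theorem: the regression function is bounded and the errors are Gaussian. First, all transition densities lie between two fixed positive integrable functions, which gives a strong law by a variance computation. Second, the conditional characteristic function of the score is explicit, which gives its limit law without truncation or a Lindeberg condition. The estimator is then located by comparing its residual sum of squares with that of two competitors: the true parameter for consistency, and the minimizer of a quadratic for normality. The only limit theorems that we quote are dominated convergence, L\'evy's continuity theorem and Slutsky's lemma.

The individual devices are classical, and our contribution is to show that they suffice. The contraction of oscillations is the argument of Markov and Doeblin (Doob, 1953, Chapter V), and the passage through perfect squares is Rajchman's (Chung, 2001, Section 5.1). The covering argument is due to Wald (1949), and the use of empirical inner products follows Jennrich (1969). Comparison with the minimizer of a quadratic goes back to Chernoff (1954); see also Pollard (1984, Section VII.1). Compensating a characteristic function by the conditional variance is the idea behind martingale central limit theorems such as that of Brown (1971). In our model this compensation can be made exact.

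One correction to the statement is unavoidable. Read literally, the theorem of GM is false, since its assumptions allow two parameter values to generate the same process. They also allow a true value on the boundary and a singular information matrix. Conditions excluding these cases belong to the general theory that GM invoke, but are missing from their list. We make them explicit, show that they cannot be dropped, and add nothing else.

Section 2 sets out the model and the results. Section 3 applies them to the two persistence functions of GM, and Section 4 contains final comments. The theorem is proved in Appendix 1, and the need for the three conditions in Appendix 2.

\section{SDAR models: setting and theoretical results}
We first state two limit results for the process and then turn to the estimator. The parameter $\theta=(\alpha,\gamma,\sigma)$ ranges over $\Theta=\mathcal A\times\Gamma\times\mathcal S\subset\R\times\R^p\times(0,\infty)$. Put
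$$\beta=(\alpha,\gamma),\qquad B=\mathcal A\times\Gamma,\qquad m_\beta(y)=\alpha+\psi(y;\gamma)y .$$
The true value is $\theta^0=(\beta^0,\sigma_0)\in\Theta$, with $\beta^0=(\alpha^0,\gamma^0)$, and the data satisfy
\begin{equation}\label{model}
Y_0=0,\qquad Y_t=m_{\beta^0}(Y_{t-1})+\xi_t\quad(t\ge1),\qquad \xi_t\ \text{i.i.d.}\ N(0,\sigma_0^2).
\end{equation}
The first two assumptions of GM, imposed for each $\gamma\in\Gamma$, are these.
\begin{itemize}
\item \textbf{a1}. The derivative $\partial_y\psi$ exists and $|\psi(y;\gamma)|+|y\,\partial_y\psi(y;\gamma)|\le K<1$ for all $y$.
\item \textbf{a2}. The function $y\mapsto\psi(y;\gamma)y$ is bounded.
\end{itemize}

\begin{remark}
We use \textbf{a1} only through the following weaker condition, which we call \textbf{a1}$'$: $\psi$ is bounded on $\R\times\Gamma$ and continuous in $y$.
\end{remark}

For two sequences $a=(a_t)$ and $b=(b_t)$ we write
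$$\langle a,b\rangle_n=\frac1n\sum_{t=1}^na_tb_t,\qquad \|a\|_n^2=\langle a,a\rangle_n .$$
Inside these symbols a function $f$ on $\R$ stands for the sequence $(f(Y_{t-1}))_t$. Vectors and matrices are treated entry by entry. Let $\varphi$ be the density of $\xi_1$. Under \textbf{a2}, fix $M>0$ with $|m_{\beta^0}|\le M$ and set
$$\underline\varphi(x)=\min_{|a|\le M}\varphi(x-a),\qquad \overline\varphi(x)=\max_{|a|\le M}\varphi(x-a).$$
Both functions are strictly positive and have Gaussian tails.

\begin{proposition}\label{lln}
Assume \textbf{a2}. There is a linear functional $\pi$ on the Borel functions of polynomial growth such that
\begin{equation}\label{sandwich}
\int f\underline\varphi\le\pi(f)\le\int f\overline\varphi\qquad\text{if }f\ge0,
\end{equation}
and such that, for each Borel function $f$ of polynomial growth, almost surely
$$\langle1,f\rangle_n\to\pi(f),\qquad\langle\xi,f\rangle_n\to0,\qquad\|\xi\|_n^2\to\sigma_0^2 .$$
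\end{proposition}
\begin{proof} Deferred to Appendix 1. \end{proof}

\begin{proposition}\label{clt}
Assume \textbf{a2}, let $g:\R\to\R^{p+1}$ be a bounded Borel function, and put
$$S_n=\langle\xi,g\rangle_n,\qquad W_n=\|\xi\|_n^2-\sigma_0^2,\qquad V_n=\langle1,gg^T\rangle_n,\qquad J=\pi(gg^T).$$
Then $\sqrt n\,(S_n,W_n)\dto N\big(0,\diag(\sigma_0^2J,\,2\sigma_0^4)\big)$.
\end{proposition}
\begin{proof} Deferred to Appendix 1. \end{proof}

Up to a constant, the log-likelihood of the $t$-th observation is
$$\ell_t(\theta)=-\ln\sigma-\frac{(Y_t-m_\beta(Y_{t-1}))^2}{2\sigma^2}.$$
The QML estimator $\hat\theta_n=(\hat\beta_n,\hat\sigma_n)$ is any measurable maximizer of $\sum_{t=1}^n\ell_t$ over $\Theta$. The remaining assumptions of GM are as follows, with superscripts denoting partial derivatives.
\begin{itemize}
\item \textbf{a3}. $\Theta$ is compact.
\item \textbf{a4}. $\psi$ is twice continuously differentiable in $\gamma$, and the derivatives $\psi^{\gamma_k}$ and $\psi^{\gamma_k\gamma_j}$ are bounded in $y$.
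\item \textbf{a5}. All the functions $y\psi^{\gamma_k}(y;\gamma)$ and $y\psi^{\gamma_k\gamma_j}(y;\gamma)$ are bounded on $\R\times\Gamma$.
\end{itemize}
The three conditions that they leave implicit are these.
\begin{itemize}
\item \textbf{a6}. If $\gamma\in\Gamma$ and $\psi(\cdot;\gamma)=\psi(\cdot;\gamma^0)$, then $\gamma=\gamma^0$.
\item \textbf{a7}. $\theta^0$ is an interior point of $\Theta$.
\item \textbf{a8}. No nontrivial linear combination of $1,\,y\psi^{\gamma_1}(y;\gamma^0),\dots,y\psi^{\gamma_p}(y;\gamma^0)$ vanishes for almost all $y$.
\end{itemize}

From now on $g(y)$ and $R(y)$ are the gradient and the Hessian of $\beta\mapsto m_\beta(y)$ at $\beta^0$, and $S_n,V_n,J$ refer to this $g$. Both $g$ and $R$ are bounded by \textbf{a5}. The entries of $g$ are the functions in \textbf{a8}, so under \textbf{a8} the matrix $J$ is positive definite by (\ref{sandwich}). With $g$ and $R$ evaluated at $Y_{t-1}$,
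$$\nabla\ell_t(\theta^0)=\frac1{\sigma_0^2}\begin{pmatrix}\xi_tg\\(\xi_t^2-\sigma_0^2)/\sigma_0\end{pmatrix},\qquad
\nabla^2\ell_t(\theta^0)=\frac1{\sigma_0^2}\begin{pmatrix}\xi_tR-gg^T&-2\xi_tg/\sigma_0\\-2\xi_tg^T/\sigma_0&1-3\xi_t^2/\sigma_0^2\end{pmatrix}.$$
The normalizing matrices of GM are
$$\bar H_n^0=\frac1n\sum_{t=1}^n\E\big[\nabla^2\ell_t(\theta^0)\big],\qquad
G_n^0=\frac1n\sum_{t=1}^n\E\big[\nabla\ell_t(\theta^0)\nabla\ell_t(\theta^0)^T\big].$$
The error $\xi_t$ is independent of $Y_{t-1}$, and $V_n\to J$ boundedly by Proposition \ref{lln}. Hence, without using \textbf{a6}--\textbf{a8},
\begin{equation}\label{info}
G_n^0=-\bar H_n^0=\sigma_0^{-2}\diag(\E V_n,2)\longrightarrow G:=\sigma_0^{-2}\diag(J,2).
\end{equation}
We can now state the main result.

\begin{theorem}\label{main}
Under \textbf{a1}--\textbf{a6}, $\hat\theta_n\to\theta^0$ almost surely. If \textbf{a7} and \textbf{a8} also hold, then
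\begin{equation}\label{an}
\bar H_n^0\,(G_n^0)^{-1/2}\sqrt n\,(\hat\theta_n-\theta^0)\dto N(0,I_{p+2}).
\end{equation}
Both assertions remain true with \textbf{a1}$'$ in place of \textbf{a1}.
\end{theorem}
\begin{proof} Deferred to Appendix 1. \end{proof}

The next result shows that the conclusions of the theorem force the three extra conditions.

\begin{proposition}\label{nec}
Assumptions \textbf{a1}--\textbf{a5} imply none of \textbf{a6}--\textbf{a8}. Moreover, under \textbf{a1}--\textbf{a5}:
\begin{itemize}
\item[(i)] if \textbf{a6} fails, no estimator is consistent at every point of $\Theta$;
\item[(ii)] if \textbf{a8} fails, every $G_n^0$ is singular, so the left side of (\ref{an}) is undefined;
\item[(iii)] if \textbf{a7} fails and $\Theta$ is convex, then (\ref{an}) does not hold.
\end{itemize}
\end{proposition}
\begin{proof} Deferred to Appendix 2. \end{proof}

\section{Application to two persistence functions}
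GM fit two families of models to realized volatility. Both are built from $q(y;\gamma)=\gamma_0+\gamma_1|y|^{2r}$, where $\gamma=(\gamma_0,\gamma_1,r)$. We take $\Theta$ compact.
\begin{itemize}
\item \textbf{SDAR(M1)}. Here $\psi_1=e^{-q}$, and we assume $\gamma_1>0$ and $r>0$ on $\Gamma$. Uniformly on $\Gamma$, the function $\psi_1$ and its first two derivatives in $\gamma$ are bounded and decay faster than any power of $|y|$.
\item \textbf{SDAR(M2)}. Here $\psi_2=1/q$, and we assume $\gamma_0>0$, $\gamma_1>0$ and $r>1/2$ on $\Gamma$. Uniformly on $\Gamma$, the function $\psi_2$ and its first two derivatives in $\gamma$ are bounded and are $O(|y|^{-2r}\ln^2|y|)$ at infinity.
\end{itemize}
Thus \textbf{a1}$'$ and \textbf{a2}--\textbf{a5} hold in both cases. Condition \textbf{a6} holds because the values of $q$ at $0,1,2$ determine $\gamma$. To check \textbf{a8}, suppose that $v+y\,w^T\nabla_\gamma\psi_i=0$ almost everywhere. Letting $y\to0$ gives $v=0$. Next, $\nabla_\gamma\psi_i$ is a nowhere vanishing function times $(1,\,|y|^{2r},\,2\gamma_1|y|^{2r}\ln|y|)$. These three entries have different orders of growth, so $w=0$.

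Theorem \ref{main} therefore applies at every interior point, without the lower bounds on $\gamma_0$ that GM need for \textbf{a1}. It also covers their fitted M1 models. These have $r<1/2$, so that $\psi_1$ is continuous but not differentiable at $y=0$. On the other hand, M2 with $r<1/2$, as fitted to the FTSE100 index, violates \textbf{a2} and lies outside both their theorem and ours.

\section{Concluding remarks}
The asymptotic theory of the QML estimator in SDAR models follows from the convergence of averages of fixed functions, one Gaussian integral, and two comparisons of sums of squares. The argument applies directly to the process started at $Y_0=0$, which need not be stationary, and it does not use the contraction in \textbf{a1}. Its brevity depends on the Gaussian errors and on the bounds in \textbf{a2} and \textbf{a5}. We make no claim about other error laws or unbounded regression functions, for which the general results cited in Section 1 remain the appropriate tools.

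\section{Appendix 1}
This appendix contains the proofs of Propositions \ref{lln} and \ref{clt} and of Theorem \ref{main}. We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix.

\medskip\noindent\textbf{Proof of Proposition \ref{lln}}
\begin{proof}
Let $Pf(y)=\int f(x)\varphi(x-m_{\beta^0}(y))\,dx$ be the transition operator of (\ref{model}). Its kernel lies between $\underline\varphi$ and $\overline\varphi$, so $Pf$ is bounded when $f$ has polynomial growth. Subtracting $\underline\varphi$ from the kernel changes $Pf$ by a constant and leaves a nonnegative kernel of mass $\rho=1-\int\underline\varphi\in(0,1)$. Hence $\osc Pf\le\rho\osc f$ for bounded $f$, where $\osc=\sup-\inf$.

It follows that the nested intervals $[\inf P^kf,\sup P^kf]$, $k\ge1$, shrink to a point $\pi(f)$, and that $\sup|P^kf-\pi(f)|=O(\rho^k)$. The limit $\pi(f)$ is linear in $f$. It lies in the first interval, which gives (\ref{sandwich}).

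Let $X_t$ be one of $f(Y_{t-1})-\pi(f)$, $\xi_tf(Y_{t-1})$ and $\xi_t^2-\sigma_0^2$. In each case $\sup_t\E X_t^2<\infty$, since $P(f^2)$ is bounded. Let $s<t$. In the first case
$$\E[X_sX_t]=\E\big[X_s\big(P^{t-s}f(Y_{s-1})-\pi(f)\big)\big]=O(\rho^{t-s}),$$
and in the other two $\E[X_sX_t]=0$. Thus $\E(\sum_{t\le n}X_t)^2=O(n)$. Consequently
$$D_k=\frac1{k^2}\Big(\Big|\sum_{t\le k^2}X_t\Big|+\sum_{k^2<t<(k+1)^2}|X_t|\Big)$$
satisfies $\E D_k^2=O(k^{-2})$, because the second sum has $2k$ terms. So $\sum_kD_k^2$ has finite mean, and $D_k\to0$ almost surely. Finally, $|\frac1n\sum_{t\le n}X_t|\le D_k$ for $k^2\le n<(k+1)^2$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{clt}}
\begin{proof}
For a standard normal $z$ and real $a,b$, the Gaussian integral gives
\begin{equation}\label{gauss}
\E\exp\Big(iaz+ib(z^2-1)+\frac{a^2}{2-4ib}\Big)=\frac{e^{-ib}}{\sqrt{1-2ib}}=:\chi(b).
\end{equation}
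The right side does not depend on $a$, and $\chi(b)=1-b^2+O(|b|^3)$ as $b\to0$.

Fix $w\in\R^{p+1}$ and $v\in\R$. Take $z=\xi_t/\sigma_0$, $a=w^Tg(Y_{t-1})/\sqrt n$ and $b=v/\sqrt n$, and multiply the resulting exponentials over $t=1,\dots,n$. By (\ref{gauss}), each of them has conditional mean $\chi(b)$ given the past. Therefore
$$\E\Big[\exp\Big(i\sqrt n\Big(\frac{w^TS_n}{\sigma_0}+\frac{vW_n}{\sigma_0^2}\Big)\Big)\exp\Big(\frac{w^TV_nw}{2-4iv/\sqrt n}\Big)\Big]=\chi\Big(\frac v{\sqrt n}\Big)^n\longrightarrow e^{-v^2}.$$
The first exponential has modulus one. The second is uniformly bounded and, by Proposition \ref{lln}, tends almost surely to the constant $e^{w^TJw/2}$. By dominated convergence, the mean of the first tends to $e^{-w^TJw/2-v^2}$. L\'evy's continuity theorem gives the result.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}}
\begin{proof}
Put $d_\beta=m_\beta-m_{\beta^0}$, so that
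$$\frac1n\sum_{t=1}^n\ell_t(\theta)=-\ln\sigma-\frac{\|\xi-d_\beta\|_n^2}{2\sigma^2}.$$
Since $\Theta$ is a product, $\hat\beta_n$ minimizes $\|\xi-d_\beta\|_n$ over $B$. If $s_n$ is the minimum, then $s_n\le\|\xi\|_n$, and $\hat\sigma_n$ maximizes $-\ln\sigma-s_n^2/(2\sigma^2)$ over $\mathcal S$.

All dependence on the parameter will be controlled by the modulus
$$\omega_\delta(y)=\sup_{\beta,\beta'\in B,\ |\beta-\beta'|\le\delta}\Big(|m_\beta(y)-m_{\beta'}(y)|+|\nabla^2m_\beta(y)-\nabla^2m_{\beta'}(y)|\Big),$$
where the Hessians are taken in the parameter. It is a Borel function, since a countable dense set of pairs gives the same supremum. By \textbf{a1}$'$, \textbf{a3} and \textbf{a5} it is at most a fixed multiple of $1+|y|$. By uniform continuity on $B$ it decreases pointwise to $0$ as $\delta\downarrow0$. Hence $\pi(\omega_\delta^2)\le\int\omega_\delta^2\,\overline\varphi\to0$. Applying Proposition \ref{lln} to each $\omega_{1/k}^2$ and using monotonicity in $\delta$, we see that almost surely
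\begin{equation}\label{mod}
\|\omega_{\delta_n}\|_n\to0\quad\text{for every sequence }\delta_n\to0 .
\end{equation}

\emph{Step 1: consistency.} Fix $\beta\in B$ with $\beta\ne\beta^0$. The continuous function $d_\beta$ is not identically zero, by \textbf{a6} and because $d_\beta(0)=\alpha-\alpha^0$. So $\pi(d_\beta^2)>0$ by (\ref{sandwich}). Whenever $|\hat\beta_n-\beta|<\delta$, the triangle inequality gives
$$\|\xi-d_\beta\|_n\le s_n+\|\omega_\delta\|_n\le\|\xi\|_n+\|\omega_\delta\|_n .$$
Almost surely, the left side tends to $(\sigma_0^2+\pi(d_\beta^2))^{1/2}$ and the right side to $\sigma_0+\pi(\omega_\delta^2)^{1/2}$. For small $\delta$ the second limit is less than the first. Thus $\beta$ has a neighborhood which, almost surely, contains $\hat\beta_n$ for only finitely many $n$. For each $k$, finitely many such neighborhoods cover the compact set $\{\beta\in B:|\beta-\beta^0|\ge1/k\}$. Hence $\hat h_n:=\hat\beta_n-\beta^0\to0$ almost surely.

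By (\ref{mod}), $\big|s_n-\|\xi\|_n\big|\le\|\omega_{|\hat h_n|}\|_n\to0$, so $s_n\to\sigma_0$. Every limit point of $\hat\sigma_n$ therefore maximizes $-\ln\sigma-\sigma_0^2/(2\sigma^2)$ over $\mathcal S$, and so equals $\sigma_0$. This proves the first assertion.

\emph{Step 2: completing the square.} Assume also \textbf{a7} and \textbf{a8}. Outside a null set we have (\ref{mod}), the conclusions of Step 1, and
$$S_n\to0,\qquad V_n\to J,\qquad\langle\xi,R\rangle_n\to0,\qquad\|\xi\|_n\to\sigma_0 .$$
Fix such an outcome; the rest of this step is deterministic. Let $h=h_n$ be any sequence tending to $0$. By \textbf{a7}, the segment from $\beta^0$ to $\beta^0+h$ eventually lies in $B$, and Taylor's formula gives
$$d_{\beta^0+h}=h^Tg+\tfrac12h^TRh+e_h,\qquad|e_h|\le|h|^2\omega_{|h|}.$$
By the Cauchy--Schwarz inequality and (\ref{mod}), $\langle\xi,e_h\rangle_n=o(|h|^2)$. Hence $\langle\xi,d_{\beta^0+h}\rangle_n=h^TS_n+o(|h|^2)$. By \textbf{a5} we also have $d_{\beta^0+h}=h^Tg+O(|h|^2)$ uniformly in $y$, so $\|d_{\beta^0+h}\|_n^2=h^TJh+o(|h|^2)$. Setting $u_n=J^{-1}S_n$ and $|x|_J^2=x^TJx$, we obtain
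\begin{equation}\label{square}
\|\xi-d_{\beta^0+h}\|_n^2=\|\xi\|_n^2-|u_n|_J^2+|h-u_n|_J^2+o(|h|^2).
\end{equation}

Both $\hat h_n$ and $u_n$ tend to $0$, and eventually the left side of (\ref{square}) is no larger at $h=\hat h_n$ than at $h=u_n$. Therefore $|\hat h_n-u_n|_J^2=o(|\hat h_n|^2+|u_n|^2)$. Since $J$ is positive definite and $|\hat h_n|^2\le2|\hat h_n-u_n|^2+2|u_n|^2$, this gives the first of the relations
\begin{equation}\label{lin}
\hat h_n=u_n+o(|u_n|),\qquad s_n^2-\sigma_0^2=W_n+o(|u_n|).
\end{equation}
The second follows from the first on putting $h=\hat h_n$ in (\ref{square}). Moreover, \textbf{a7} implies that eventually $s_n\in\mathcal S$, and then $\hat\sigma_n=s_n$.

\emph{Step 3: the limit law.} By Proposition \ref{clt}, $\sqrt n\,u_n$ and $\sqrt n\,W_n$ are bounded in probability. The remainders in the almost sure relations (\ref{lin}) are therefore $o_P(n^{-1/2})$. Dividing the second relation by $s_n+\sigma_0\to2\sigma_0$, we get
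$$\sqrt n\,(\hat\theta_n-\theta^0)=\sqrt n\,\Big(J^{-1}S_n,\frac{W_n}{2\sigma_0}\Big)+o_P(1)\dto N\big(0,\sigma_0^2\diag(J^{-1},\tfrac12)\big)=N(0,G^{-1}).$$
By (\ref{info}), $G_n^0$ is positive definite for large $n$, and $\bar H_n^0(G_n^0)^{-1/2}\to-G^{1/2}$. Slutsky's lemma now gives (\ref{an}).
\end{proof}

\section{Appendix 2}
This appendix explains why \textbf{a6}--\textbf{a8} have to be stated. It plays no part in the proof of Theorem \ref{main}.

\medskip\noindent\textbf{Proof of Proposition \ref{nec}}
\begin{proof}
Take $\psi(y;\gamma)=\gamma^2/(1+y^2)$ and $\Theta=[-1,1]\times[-\frac12,\frac12]\times[1,3]$, with $\alpha^0=0$ and $\sigma_0=2$. Then
$$|\psi|+|y\,\partial_y\psi|=\gamma^2\,\frac{1+3y^2}{(1+y^2)^2}\le\frac34,$$
so \textbf{a1} holds, and \textbf{a2}--\textbf{a5} are immediate. At $\gamma^0=\frac14$ only \textbf{a6} fails, and at $\gamma^0=0$ only \textbf{a8} fails. If $\Gamma$ is replaced by $[\frac14,\frac12]$, then at $\gamma^0=\frac14$ only \textbf{a7} fails.

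(i) If \textbf{a6} fails, two distinct points of $\Theta$ give the same law to $(Y_t)$. An estimator cannot converge to both under this law.

(ii) Suppose that $w\ne0$ and $w^Tg=0$ almost everywhere. By \textbf{a4}, the function $g(y)=(1,\,y\nabla_\gamma\psi(y;\gamma^0))$ is continuous at $0$, so $w^Tg(0)=0$ too. Since $Y_0=0$ and every other $Y_t$ has a density, $V_nw=0$ almost surely. By (\ref{info}), $G_n^0$ is singular.

(iii) Suppose that (\ref{an}) holds. Then \textbf{a8} holds by (ii), so $G$ is positive definite, and (\ref{info}) gives $\sqrt n(\hat\theta_n-\theta^0)\dto N(0,G^{-1})$. If $\Theta$ is convex and $\theta^0$ is not interior, there is $w\ne0$ with $w^T(\theta-\theta^0)\ge0$ on $\Theta$. The nonnegative variables $\sqrt n\,w^T(\hat\theta_n-\theta^0)$ would then converge to a nondegenerate normal law, which is impossible.
\end{proof}

\end{document}
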